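\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Doubly Sparse Compressed Sensing at Fixed Rate: Stable Recovery near the Singleton Bound in Linear Time per Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stable Recovery in Linear Time per Bit}
\institute{}
\maketitle

\begin{abstract}
We study recovery of a $t$-sparse vector in $\R^n$ from linear measurements, of which $l$ are arbitrarily wrong and all may be noisy. For every fixed $\eps>0$ and large $n$ we construct, deterministically, a matrix of spectral norm at most one with at most $2(t+l)+\eps(n+l)$ rows. Its decoder spends $O_\eps(n+l)$ arithmetic operations per bit of accuracy, works for all signals and error patterns, and amplifies $\ell_1$ noise by a factor depending only on $\eps$. When $t+l$ is proportional to $n$, the number of rows is arbitrarily close in ratio to the Singleton bound $2(t+l)$. For $l=0$ the matrix can be taken with $O_\eps(1)$ nonzero entries in each row and column. A randomized variant gives the same guarantee in the Euclidean norm, at the price of a factor $\log^5(n+l)$ in time. The constants depend very badly on $\eps$.
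\end{abstract}

\section{Introduction and Definitions}

Write $\|x\|_0$ for the number of nonzero coordinates of a real vector $x$, and call $x$ \emph{$t$-sparse} if $\|x\|_0\le t$. Let $\sigma_t(x)_p$ be the $\ell_p$ distance from $x$ to the set of $t$-sparse vectors. We want to find $x\in\R^n$ from
\begin{equation}\label{model}
y=Hx+e,
\end{equation}
where $H$ is an $r\times n$ matrix, $x$ is close to a $t$-sparse vector and $e$ is close to an $l$-sparse vector. Thus $e$ consists of $l$ errors of any size and of small noise in all measurements.

Kabatiansky, Vl\u{a}du\c{t} and Tavernier \cite{KVT} call $H$ a \emph{$(t,l)$-CS matrix} if $\|Hz\|_0>2l$ for all nonzero $2t$-sparse $z$. For $2\le 2t\le n$ they proved the Singleton bound $r\ge 2(t+l)$ and attained it with two Reed--Solomon codes. They also introduced the \emph{extension constant} $\lambda_{2t}$, the minimum of $\|Hz\|_2$ over $2t$-sparse unit vectors, which governs the effect of noise. It tends to zero for Reed--Solomon codes of fixed rate, and they asked for better codes over the reals.

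A satisfactory replacement should be stable and should keep both merits of Reed--Solomon codes: few rows and a fast decoder. We show that all three are possible together, and that the decoder can take linear time per bit of accuracy. We count arithmetic operations, square roots and comparisons on real numbers. A decoder may use tables prepared together with the matrix.

\begin{definition}
A \emph{$(t,l,K)$-decoder in $\ell_p$ of cost $W$} for $H$ is a deterministic algorithm which, given $y$ and an integer $b\ge1$, makes at most $bW$ operations and returns $\hat x$ such that
\begin{equation}\label{guarantee}
\|\hat x-x\|_p\le K\bigl(\sigma_t(x)_p+\sigma_l(e)_p\bigr)+2^{-b}\|y\|_p
\end{equation}
for all $x$ and $e$ satisfying (\ref{model}).
\end{definition}

\begin{proposition}\label{prop}
If $H$ has such a decoder, then $\|z\|_p\le K\sigma_{2l}(Hz)_p$ for every $2t$-sparse $z$. Hence $H$ is a $(t,l)$-CS matrix, and $\lambda_{2t}\ge1/K$ if $p=2$.
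\end{proposition}
\begin{proof}
Write $z=x-x'$ and $Hz=e'-e$, where $x,x'$ are $t$-sparse, $e$ is $l$-sparse and $\sigma_l(e')_p\le\sigma_{2l}(Hz)_p$. Apply (\ref{guarantee}) to both sides of $Hx+e=Hx'+e'$ and let $b\to\infty$. \qed
\end{proof}

Here is the main result.

\begin{theorem}\label{main}
For every $\eps\in(0,1)$ there are $K$ and $n_0$ with the following property. Let $n\ge n_0$, $0\le t\le n$, $l\ge0$ and $p\in\{1,2\}$. There is a real $r\times n$ matrix $H$ with
\[
r\le 2(t+l)+\eps(n+l),\qquad \|H\|_{2\to2}\le1,
\]
which has a $(t,l,K)$-decoder in $\ell_p$.
\begin{enumerate}
\item For $p=1$ the cost is $K(n+l)$. The matrix and the tables are constructed deterministically in polynomially many operations.
\item For $p=2$ the cost is $K(n+l)\log^5(n+l)$. The construction is polynomial and randomized, and succeeds with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

The term $\eps(n+l)$ is small compared with $2(t+l)$ only if $t+l$ is at least proportional to $n$. This is the fixed-rate regime of the question in \cite{KVT}.

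Call a family of matrices \emph{low-density} if the number of nonzero entries in a row or column is bounded independently of the size. For $l=0$ and $p=1$ we obtain low-density matrices (Theorem~\ref{sparse}). Their kernels are explicit real LDPC codes of rate at least $1-2t/n-\eps$, which correct any $t$ errors in linear time per bit of accuracy.

We use algebraic-geometry codes on a Riemann surface glued from spheres along an expander graph. Expansion makes these codes stable on all but a small fraction of coordinates. A regularized form of the key equation then finds most coordinates of the signal approximately, each from a bounded neighbourhood in the graph. A few additional rows correct the other coordinates, and each repetition of the procedure halves the error.

\section{Almost Optimal Matrices from Riemann Surfaces}

Fix an integer $h\ge53$ and put $q=h^2$. Constants in the construction may depend on $q$, but never on the number $N$ introduced next.

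Let $N$ be a perfect square. The Margulis--Gabber--Galil graph \cite{GG} gives four explicit permutations $\pi_1,\dots,\pi_4$ of an $N$-element set $V$ such that every $\phi:V\to\R$ with mean $\bar\phi$ satisfies
\begin{equation}\label{gap}
\sum_{v}(\phi(v)-\bar\phi)^2\le C\sum_{v}\sum_{j=1}^4(\phi(v)-\phi(\pi_jv))^2,
\end{equation}
where $C$ is an absolute constant.

Put $c_j=3j$ for $1\le j\le8$. Let $\Omega$ be the Riemann sphere with the eight discs $|z-c_j|<\rho$ removed, where $\rho<1/4$ will be chosen below. Take one copy $\Omega_v$ of it, called a \emph{sheet}, for each $v\in V$. For $j\le4$ glue circle $j$ of $\Omega_v$ to circle $j+4$ of $\Omega_{\pi_jv}$ by the rule
\[
(z-c_j)(z'-c_{j+4})=\rho^2 .
\]
The result is a compact Riemann surface $X$, connected by (\ref{gap}). Mark the points $i/(8q)$, $1\le i\le q$, on every sheet. There are $n=qN$ marked points.

Consider meromorphic functions $f$ on $X$ which have a pole of order at most $m$ at the point $\infty$ of each sheet, have no other poles, and satisfy $f(\bar z)=\overline{f(z)}$ on each sheet. Their vectors of values at the marked points form a linear code $\cC_m\subset\R^n$. For the coordinatewise product we have $\cC_m\cC_k\subset\cC_{m+k}$.

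We first find a convenient basis. Let $\|Z\|_*$ be the largest $\ell_1$ norm of a row or column of $Z$. This norm is submultiplicative and bounds the operator norms in $\ell_1$ and $\ell_2$. A family of matrices $Z$ is \emph{almost low-density} if $\|Z\|_*$ is bounded and, for every fixed $\delta>0$, low-density rational matrices $Z'$ with $\|Z-Z'\|_*\le\delta$ can be computed in polynomial time.

\begin{lemma}\label{basis}
For a suitable rational $\rho=\rho(q)$ there is an invertible real $n\times n$ matrix $E$, with columns indexed by $V\times\{0,\dots,q-1\}$, such that $E$ and $E^{-1}$ are almost low-density and the following holds. For $8\le m<q$, the columns $(v,i)$ with $8\le i\le m$ span a subspace $\cA_m$ of $\cC_m$ of codimension at most $8N$.
\end{lemma}
\begin{proof}
A function defining a word of $\cC_{q-1}$ has on $\Omega_v$ the form
\begin{equation}\label{laurent}
f_v(z)=P_v(z)+\sum_{j=1}^8\sum_{\mu\ge1}\alpha_{v,j,\mu}\Bigl(\frac{\rho}{z-c_j}\Bigr)^{\mu},
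\end{equation}
where $P_v$ is a real polynomial of degree less than $q$ and $\alpha$ is real and summable. Conversely, take any such $P=(P_v)$ and $\alpha$. For $\mu\ge0$ let $\beta_{v,j,\mu}$ be the coefficient of $((z-c_j)/\rho)^\mu$ in the Laurent series of $f_v$ on circle $j$. Let $\beta_0$ collect these coefficients for $\mu=0$, and $\beta_+$ those for $\mu\ge1$. Let $\Pi$ exchange the indices of glued circles. The $f_v$ agree on glued circles exactly when
\begin{equation}\label{glue}
\alpha=\Pi\beta_+,\qquad \beta_0=\Pi\beta_0 ,
\end{equation}
and then they define a meromorphic function on $X$ by Morera's theorem.

The number $\beta_{v,j,\mu}$ is a linear function of $P_v$ and of the $\alpha_{v,j',\mu'}$ with $j'\ne j$. By Cauchy's estimate on $|z-c_j|=1$, a coefficient of $P_v$ enters with a factor of modulus at most $25^q\rho^\mu$, and $\alpha_{v,j',\mu'}$ with a factor of modulus at most $\rho^{\mu+\mu'}$. Hence $\beta_+=G_1P+G_2\alpha$, where $G_1,G_2$ are block diagonal with respect to $V$ and $\|G_1\|_*,\|G_2\|_*=O(\rho)$. For small $\rho$ the first equation in (\ref{glue}) has the unique summable solution
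\[
\alpha(P)=\sum_{i\ge0}(\Pi G_2)^i\,\Pi G_1P .
\]
Substitute it in (\ref{laurent}). Let $E_0P$ be the vector of values at the marked points. Let $\Gamma P$ have $\beta_{v,i+1,0}$ in position $(v,i)$ for $i\le7$, and the coefficient of $z^i$ in $P_v$ for $i\ge8$.

Up to $O(\rho)$ in the norm $\|\cdot\|_*$, the matrices $E_0$ and $\Gamma$ are block diagonal with invertible blocks independent of $\rho$. For $E_0$ the block is a Vandermonde matrix. For $\Gamma$ it sends a polynomial to its values at $c_1,\dots,c_8$ and its coefficients of degree at least $8$. Fix $\rho$ so small that all the Neumann series for $\alpha(P)$, $E_0^{-1}$ and $\Gamma^{-1}$ have ratio at most $1/2$, and put $E=E_0\Gamma^{-1}$. Truncating these series and the range of $\mu,\mu'$ gives low-density rational approximations to $E^{\pm1}$, with error tending to zero uniformly in $N$.

If $\Gamma P$ is supported on $8\le i\le m$, then $\deg P_v\le m$ and $\beta_0=0$. So (\ref{glue}) holds and $E\Gamma P\in\cC_m$. In the other direction, every word of $\cC_m$ equals $E\Gamma P$ with $\Gamma P$ supported on $i\le m$. This bounds the codimension by $8N$. \qed
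\end{proof}

Fix a constant $\kappa\ge1$ with $\|E^{\pm1}\|_*\le\kappa$. Let $E_m$ be the matrix of the $(m-7)N$ columns spanning $\cA_m$.

A nonzero word of $\cC_m$ has at most $mN$ zeros. The next lemma is a stable form of this fact. It is where we need the expansion of the graph.

\begin{lemma}\label{remez}
There is a constant $K_1$ such that, if a word of $\cC_m$ has modulus at most $1$ in at least $(m+1)N$ coordinates, then it has modulus at most $K_1$ in all but at most $N$ coordinates.
\end{lemma}
\begin{proof}
Let the word come from a function $f$, which we may assume nonconstant. Its degree is at most $mN<qN$. Let $s_v$ count the marked points of $\Omega_v$ where $|f|\le1$. The polynomial $Q_v$ of degree less than $s_v$ interpolating $f$ at these points is bounded on the unit disc by a constant $K_0\ge1$.

Call the circles $|z|=\varrho$ with $1/4\le\varrho\le1/2$ \emph{test circles}. Call a sheet \emph{low} if each of its test circles contains a point where $|f|\le K_0$. On any other sheet $|f|>|Q_v|$ along some test circle. By Rouch\'e's theorem $f$ has as many zeros inside this circle as $f-Q_v$, hence at least $s_v$. Since $\sum_vs_v\ge(m+1)N$ and $s_v\le q$, at least $N/q$ sheets are low.

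For $\Lambda>0$ put
\[
\psi=\min\bigl\{1,\max\{0,\Lambda^{-1}\ln(|f|/K_0)\}\bigr\}.
\]
This is a Lipschitz function on $X$. Conformal invariance of the Dirichlet integral and the change of variables given by $f$ show that
\begin{equation}\label{energy}
\mathcal E:=\int_X|\nabla\psi|^2=\frac{2\pi\deg f}{\Lambda}\le\frac{2\pi qN}{\Lambda}.
\end{equation}

Give $\Omega$ the spherical metric. Let $\mathcal E_v$ be the Dirichlet integral of $\psi$ over $\Omega_v$, and let $\phi(v)$ be its mean there. We use the Poincar\'e and trace inequalities on the fixed smooth connected domain $\Omega$. They give $\|\psi-\phi(v)\|^2_{H^1(\Omega_v)}=O(\mathcal E_v)$, and show that the mean of $\psi$ over each boundary circle, in Euclidean arc length, is $\phi(v)+O(\sqrt{\mathcal E_v})$. Gluing preserves these means. Therefore the right side of (\ref{gap}) is $O(\mathcal E)$, and
\[
\sum_v\|\psi-\bar\phi\|^2_{H^1(\Omega_v)}=O(\mathcal E).
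\]

Let $\omega_v$ be the minimum, over the test circles of $\Omega_v$, of the maximum of $|\psi-\bar\phi|$ on the circle. The Sobolev inequality on a circle, integrated over $\varrho$, gives $\omega_v^2=O(\|\psi-\bar\phi\|^2_{H^1(\Omega_v)})$. By (\ref{energy}) we can fix a constant $\Lambda$ for which $\sum_v\omega_v^2<N/(16q)$. Then fewer than $N/q$ sheets have $\omega_v>1/4$.

In particular some low sheet has $\omega_v\le1/4$. As $\psi$ vanishes somewhere on each of its test circles, $\bar\phi\le1/4$. Consequently every sheet with $\omega_v\le1/4$ has a test circle on which $\psi\le1/2$. By the maximum principle, $|f|\le K_0e^{\Lambda/2}$ at all its marked points. The other sheets contain fewer than $N$ marked points. \qed
\end{proof}

\begin{lemma}\label{gauss}
There is a constant $K_2$ with the following property. Let $g$ be a centred Gaussian vector with values in $\cC_m$. If at least $(m+2)N$ of its coordinates have standard deviation at most $1$, then all but at most $2N$ have standard deviation at most $K_2$.
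\end{lemma}
\begin{proof}
By the inequalities of Chebyshev and Markov, with probability at least $3/4$ at most $N$ of the given coordinates exceed $2h$ in modulus. In that event Lemma~\ref{remez} gives $|g_i|\le2hK_1$ with at most $N$ exceptions.

Put $K_2=8hK_1$, and let $Z$ be the set of coordinates with standard deviation above $K_2$. For $i\in Z$ the probability of $|g_i|\le2hK_1$ is less than $1/4$. So with probability at least $1/2$, at least half of the coordinates in $Z$ exceed $2hK_1$ in modulus. The two events intersect, whence $|Z|\le2N$. \qed
\end{proof}

The second constituent matrix has few rows and deals only with very sparse vectors. The methods for it are known \cite{BIR,GLW,Zemor}, and we derive the form that we need.

\begin{lemma}\label{clean}
Let $p\in\{1,2\}$ and $\eps\in(0,1)$. Put $W_1(n)=n$ and $W_2(n)=n\log^5n$. There are $\eta,C_0>0$, depending only on $\eps$, and for all large $n$ a matrix $A$ with $n$ columns, at most $\eps n/2$ rows and $\|A\|_{p\to p}\le C_0$, such that the following holds. For every fixed $\tau>0$ one can compute from $Ax+w$, in $O(W_p(n))$ operations, a vector $\hat x$ with
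\begin{equation}\label{cleaneq}
\|\hat x-x\|_p\le C_0\bigl(\sigma_{\eta n}(x)_p+\|w\|_p\bigr)+\tau\|x\|_p .
\end{equation}
Multiplication by $A$ also takes $O(W_p(n))$ operations. For $p=1$ the matrix is explicit and low-density, with bounded integer entries. For $p=2$ it is random, and has these properties with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Since $A$ will be bounded, the tail of $x$ can be moved into $w$. So let $x$ be $\eta n$-sparse.

\emph{The case $p=1$.} Put $\xi=1/144$. By \cite{CRVW} there are constants $D,\eta$ and explicit bipartite graphs with $n$ left vertices of degree $D$ and at most $\eps n/4$ right vertices, in which every left set $S$ with $|S|\le3\eta n$ has at least $(1-\xi)D|S|$ neighbours. By splitting right vertices we make their degrees bounded and keep their number at most $\eps n/2$. Expansion is preserved. Let $A$ be the adjacency matrix.

Let $x'$ be an $\eta n$-sparse approximation and $z=x-x'$. We know $y=Az+w$. Let $d_i$ be a median of the values $y_j$ along the edges at $i$. We claim that, for every $S\supset\supp z$ with $|S|\le3\eta n$,
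\begin{equation}\label{median}
\sum_{i\in S}|d_i-z_i|\le36\xi\|z\|_1+12\|w\|_1/D .
\end{equation}
Order $S$ by decreasing $|z_i|$. For a neighbour $j$ of $S$, let $i(j)$ be its first neighbour in $S$ and put $\nu_j=y_j-z_{i(j)}$. Among the edges of the first $a$ elements of $S$, at most $\xi Da$ lead to a vertex already reached. Summation by parts gives $\|\nu\|_1\le\xi D\|z\|_1+\|w\|_1$.

For $\lambda>0$ let $S_1=\{i:|z_i|>\lambda\}$ and $S_2=\{i\in S:|d_i-z_i|>3\lambda\}$. Each $i\in S_2$ has at least $D/2$ edges $ij$ with $|y_j-z_i|>3\lambda$. If such an edge is the only one joining $j$ to $S_1\cup S_2$, then either $i(j)=i$ or $|z_i|\le|z_{i(j)}|\le\lambda$, and in both cases $|\nu_j|>\lambda$. At most $2\xi D|S_1\cup S_2|$ edges leaving $S_1\cup S_2$ share their right end with another one. Hence
\[
|S_2|\le8\xi|S_1|+(4/D)\,|\{j:|\nu_j|>\lambda\}| .
\]
Integration over $\lambda$ gives (\ref{median}).

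Let $x''$ keep the $\lfloor\eta n\rfloor$ entries of $x'+d$ of largest modulus. Let $S$ be the union of the supports of $x,x',x''$. Then
\[
\|x''-x\|_1\le2\sum_{i\in S}|d_i-z_i|\le\tfrac12\|x'-x\|_1+24\|w\|_1/D .
\]
One step takes linear time, and $O(\log(2+1/\tau))$ steps from $x'=0$ give (\ref{cleaneq}).

\emph{The case $p=2$.} Call a matrix $F$ \emph{good for $s$} if $\|F\|_{2\to2}=O(1)$ and $\frac56\|z\|_2^2\le\|Fz\|_2^2\le\frac76\|z\|_2^2$ for all $3s$-sparse $z$. Then $j$ steps of iterative hard thresholding recover an $s$-sparse $z$ from $Fz+w$ with error at most $2^{-j}\|z\|_2+6\|w\|_2$ \cite{BD}. A step consists of multiplications by $F$ and $F^T$ and a selection of largest entries. For arbitrary $z$ the error is therefore $O(\sigma_s(z)_2+\|w\|_2)+2^{-j}\|z\|_2$.

Fix a small $\eps'>0$. After normalization, the following matrices are good with probability $1-o(1)$. A random sign matrix $F$ of size $\lceil\eps'\Delta\rceil\times\Delta$ is good for $\beta\Delta$, with $\beta=\beta(\eps')>0$ \cite{BDDW}. A random $\eps'$-fraction of the rows of the Walsh--Hadamard matrix of order $n'$ is good for any $s=O(n'/\log^5n')$ \cite{RV}.

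Take a $\Delta$-regular bipartite graph with $\Delta=\Theta(\log^5n)$, with $\nu$ vertices on each side, $n\le\nu\Delta=O(n)$, and second eigenvalue at most $2\sqrt\Delta$ \cite{LPS}. Place $x$, padded with zeros, on its edges. The matrix $A$ applies $F$ to the edges at every vertex, and the partial Walsh--Hadamard matrix to the whole vector, padded to a power of two. For small $\eps'$ it has at most $\eps n/2$ rows.

Put $\eta=\beta^2/2$. The set $V_1$ of left vertices with more than $\beta\Delta$ edges in $\supp x$ has size at most $\beta\nu/2$. Let $V_2$ be the set of right vertices with more than $\beta\Delta$ edges to $V_1$. The expander mixing lemma gives
\[
\beta\Delta|V_2|\le\tfrac12\beta\Delta|V_2|+2\sqrt{\Delta\nu|V_2|},
\]
so $V_2$ meets at most $16\nu/\beta^2=O(n/\log^5n)$ edges.

Decode at all left vertices and subtract the result. Do the same at all right vertices, and finally with the Walsh--Hadamard rows. The residual always has norm $O(\|x\|_2+\|w\|_2)$. After the first stage its part outside the edges at $V_1$ has norm $O(\|w\|_2+2^{-j}\|x\|_2)$. After the second stage the same bound holds outside the edges at $V_2$, and after the third it holds for the whole residual. A constant $j$ gives (\ref{cleaneq}) in $O(n\Delta)$ operations. \qed
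\end{proof}

Now we can define the matrix for a given $\eps$ and sparsity $s$. Take $\eta$ and $A$ from Lemma~\ref{clean}, fix $h\ge\max\{53,\,4/\eps,\,25/\eta\}$, and put
\begin{equation}\label{param}
m=\lceil s/N\rceil+22,\qquad k=q-2m-h .
\end{equation}
Note that
\begin{equation}\label{rows}
(q-k+7)N\le2s+(h+53)N\le2s+\eps n/2 .
\end{equation}
If $k<8$, this gives $n\le2s+\eps n/2$, and the identity matrix will do. Assume from now on that $k\ge8$. Let $M_0$ consist of the rows $(v,i)$ of $E^{-1}$ with $i\notin[8,k]$. It is a parity-check matrix of $\cA_k$, and (\ref{rows}) bounds its number of rows. Our matrix is
\begin{equation}\label{matrix}
M=\begin{pmatrix}M_1\\ A\end{pmatrix},
\end{equation}
where $M_1$ is a low-density approximation to $M_0$. Its accuracy is a constant, chosen in the proof of Theorem~\ref{sparse}.

\section{Recovery Algorithm}

Let $y$ be a corrupted copy of $f\in\cC_k$. The classical decoder solves the key equation $ay=a'$, where $a$ is an error locator, and returns $a'/a$. Solving this system is a global task. We instead average over all its approximate solutions with a Gaussian weight. The averages are entries of the inverse of a well-conditioned, almost low-density matrix, so they can be computed locally. Randomness is used only in the analysis.

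\begin{lemma}\label{local}
For any constants $Y\ge1$ and $\gamma>0$ there are a constant $\delta>0$ and an algorithm making $O(n)$ operations with the following property. Suppose that $y\in[-Y,Y]^n$ and $f\in\cC_k$, that $|f_i|>Y$ for at most $N$ coordinates, and that $|y_i-f_i|\le\delta$ outside a set $T$ with $|T|\le(m-19)N$. Then, given $y$, the algorithm returns $\hat f$ with $|\hat f_i-f_i|\le\gamma$ for all but at most $23hN$ coordinates.
\end{lemma}
\begin{proof}
Partition the coordinates into $h$ groups of size $hN$. We estimate $f$ on each group $J$ from the values of $y$ outside $J$, so that locators need not vanish at the errors in $J$. It suffices to have at most $23N$ failures in $J$.

For a pair of coefficient vectors $w=(u,u')$ put
\[
a=E_mu,\qquad a'=E_{m+k}u',\qquad Lw=(a_iy_i-a'_i)_{i\notin J}.
\]
Let $w$ be a centred Gaussian vector with covariance $\Sigma=(I+\delta^{-2}L^TL)^{-1}$. Our estimate for $i\in J$ is
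\begin{equation}\label{estimate}
\tilde f_i=\frac{\Ex\, a_ia'_i}{\Ex\, a_i^2}.
\end{equation}
With $g=a'-af$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|\tilde f_i-f_i|^2\le\Ex\, g_i^2\,/\,\Ex\, a_i^2
\end{equation}
whenever the denominator is nonzero.

\emph{The numerator is small.} The Gaussian vector $g$ takes values in $\cC_{m+k}$. Outside $J\cup T$ we have $g_i=a_i(y_i-f_i)-(Lw)_i$. Since $\Sigma\preceq I$ and $L\Sigma L^T\preceq\delta^2I$, its standard deviation there is at most $(\kappa+1)\delta$. By (\ref{param}) there are at least $(m+k+19)N$ such coordinates. Lemma~\ref{gauss} gives, with at most $2N$ exceptions,
\begin{equation}\label{num}
\Ex\, g_i^2\le K_2^2(\kappa+1)^2\delta^2 .
\end{equation}

\emph{The denominator is not small.} Add points outside $J$ to the set $(T\setminus J)\cup\{i:|f_i|>Y\}$ to obtain a set $T_1$ with $|T_1|=(m-18)N$ and $|T_1\cap J|\le N$. Let $U$ be the space of those $u$ for which $E_mu$ vanishes on $T_1$ and $(E_mu)f\in\cA_{m+k}$. By Lemma~\ref{basis},
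\[
\dim U\ge(m-7)N-(m-18)N-8N=3N .
\]
Let $\theta_i$ be the norm of the functional $u\mapsto(E_mu)_i$ on $U$. It is the standard deviation of $(E_mu)_i$ for a standard Gaussian $u\in U$, and it vanishes on $T_1$.

Put $\theta=1/(2h\kappa K_2)$. We claim that fewer than $21N$ coordinates $i\in J$ have $\theta_i<\theta$. Otherwise, together with $T_1$, they form a set of size at least $(m+2)N$. Lemma~\ref{gauss} then gives $\theta_i\le K_2\theta$ with at most $2N$ exceptions. Choose orthonormal $u_1,\dots,u_N\in U$ whose images vanish at the exceptions. We get a contradiction:
\[
N/\kappa^2\le\sum_{j=1}^N\|E_mu_j\|_2^2\le nK_2^2\theta^2=N/(4\kappa^2).
\]

Extend any $u\in U$ to $w_u=(u,u')$ by $E_{m+k}u'=(E_mu)f$. By the choice of $T_1$ we have $\|u'\|_2\le\kappa^2Y\|u\|_2$ and $\|Lw_u\|_2\le\kappa\delta\|u\|_2$. Thus
\[
w_u^T\Sigma^{-1}w_u\le C_1\|u\|_2^2,\qquad C_1=1+\kappa^4Y^2+\kappa^2 .
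\]
The variance of a linear functional $\ell$ of our Gaussian vector is the maximum of $\ell(w)^2/(w^T\Sigma^{-1}w)$ over $w\ne0$. Therefore, for all but at most $21N$ coordinates $i\in J$,
\begin{equation}\label{den}
\Ex\, a_i^2\ge\theta_i^2/C_1\ge\theta^2/C_1 .
\end{equation}
This bound does not depend on $\delta$. By (\ref{cs})--(\ref{den}), a small constant $\delta$ gives $|\tilde f_i-f_i|\le\gamma/2$ on $J$ with at most $23N$ exceptions.

\emph{Computation.} The two expectations in (\ref{estimate}) are diagonal entries of
\[
(E_m\ \ 0)\,\Sigma\,(0\ \ E_{m+k})^T\quad\text{and}\quad(E_m\ \ 0)\,\Sigma\,(E_m\ \ 0)^T,
\]
and are at most $\kappa^2$ in modulus. Replace $E$ by a low-density approximation, also in the definition of $L$. Since $\|L\|_{2\to2}\le\kappa(Y+1)$, we may then replace the function $(1+x/\delta^2)^{-1}$ of $L^TL$ by a fixed polynomial approximating it on a fixed interval. In this way both matrices are approximated in spectral norm, and so entrywise, to any fixed tolerance.

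The approximations are sums of a bounded number of products of a bounded number of low-density matrices. They are computed in $O(n)$ operations. Raise any computed denominator below $\theta^2/(2C_1)$ to that value, and let $\hat f_i$ be the computed ratio. For a small enough tolerance, $|\hat f_i-\tilde f_i|\le\gamma/2$ wherever (\ref{den}) holds. \qed
\end{proof}

Next we pass from received words to syndromes. Until the end of the proof of Theorem~\ref{sparse}, write $\|x\|=n^{-1/p}\|x\|_p$ for vectors of any length. Since $n=qN$,
\begin{equation}\label{markov}
\text{at most $N$ coordinates of $x$ exceed $q\|x\|$ in modulus.}
\end{equation}

\begin{lemma}\label{rough}
For every constant $\gamma>0$ there are a constant $\delta_1>0$ and an algorithm making $O(n)$ operations with the following property. If $\|x\|_0\le s+N$, $\|x\|\le1$ and $\|z-M_0x\|\le\delta_1$, then, given $z$, it returns $\hat x\in[-q,q]^n$ with $|\hat x_i-x_i|\le2\gamma$ for all but at most $\eta n$ coordinates.
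\end{lemma}
\begin{proof}
Take $\delta$ from Lemma~\ref{local} for $Y=q\kappa^2$, and put $\delta_1=\min\{1,\delta,\gamma\}/(3q\kappa)$. Let $E'$ be the matrix of the columns of $E$ outside $E_k$. Then $x=f+E'M_0x$, where $f\in\cA_k$ and $\|f\|\le\kappa^2$.

Apply to $-z$ a low-density approximation of $E'$ of accuracy $\delta_1$. The result is $y'=f-x+w$ with $\|w\|\le3\kappa\delta_1$. By (\ref{markov}), each of the inequalities
\[
|w_i|\le\min\{\delta,\gamma\},\qquad|f_i|\le Y,\qquad|x_i|\le q
\]
fails for at most $N$ coordinates. Clip the entries of $y'$ to $[-Y,Y]$ to get $y$. Then $|y_i-f_i|\le\delta$ outside a set of size at most $s+3N\le(m-19)N$, so Lemma~\ref{local} gives $\hat f$. Return $\hat f-y'$ clipped to $[-q,q]$. There are at most $23hN+2N\le25n/h\le\eta n$ exceptional coordinates. \qed
\end{proof}

\begin{theorem}\label{sparse}
Let $p\in\{1,2\}$ and $\eps\in(0,1)$. There is $K$ such that, for all large $n$ and all $s\le n$, there is a matrix $M$ with $n$ columns, at most $2s+\eps n$ rows and $\|M\|_{p\to p},\|M\|_{2\to2}\le1$, with the following property. For any $x$ and $w$, given $y=Mx+w$ and $b\ge1$, one can compute in $O(bW_p(n))$ operations a vector $\hat x$ with
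\[
\|\hat x-x\|_p\le K\bigl(\sigma_s(x)_p+\|w\|_p\bigr)+2^{-b}\|y\|_p .
\]
Multiplication by $M$ takes $O(W_p(n))$ operations. For $p=1$ the matrix is rational, low-density and constructed in deterministic polynomial time. For $p=2$ the construction is randomized and succeeds with probability $1-o(1)$. All constants depend only on $\eps$.
\end{theorem}
\begin{proof}
By padding $x$ with zeros and halving $\eps$, we may assume that $n=qN$ with $N$ a square. We use the matrix (\ref{matrix}). Its norms are bounded, so it can be rescaled at the end, and the tail of $x$ can be moved into $w$. Thus let $x$ be $s$-sparse.

Put $\vartheta=1/(4q+4)$ and choose the remaining constants in this order:
\[
\gamma=\frac{\vartheta}{6C_0},\qquad\tau=\frac{\vartheta}{3(q+1)},\qquad\delta_1\text{ from Lemma~\ref{rough}},\qquad\delta_2=\min\Bigl\{\frac{\delta_1}2,\frac{\vartheta}{3C_0}\Bigr\}.
\]
Finally choose $M_1$ with $\|M_1-M_0\|_*\le\delta_1/2$.

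\emph{One round.} Suppose that we have $x'$ and $B>0$ with
\begin{equation}\label{inv}
\|x-x'\|\le B,\qquad|\supp x'\setminus\supp x|\le N,
\end{equation}
and that $\|w\|\le\delta_2B$. Rescale so that $B=1$. The first block of $y-Mx'$ is within $\delta_1$ of $M_0(x-x')$. Lemma~\ref{rough} gives a vector $d$ such that $\zeta=x-x'-d$ satisfies $\|\zeta\|\le q+1$ and is within $2\gamma$ of an $\eta n$-sparse vector.

The second block gives $A\zeta$ with error at most $\delta_2$. So Lemma~\ref{clean} finds $\hat\zeta$ with
\[
\|\hat\zeta-\zeta\|\le C_0(2\gamma+\delta_2)+\tau(q+1)\le\vartheta .
\]
Let $x''$ be $x'+d+\hat\zeta$ with all entries of modulus at most $q\vartheta$ replaced by zero. By (\ref{markov}), at most $N$ entries outside $\supp x$ survive. Also $\|x''-x\|\le(q+1)\vartheta=1/4$. Hence $x''$ satisfies (\ref{inv}) with $B/2$ in place of $B$, and $\|x''-x'\|\le2B$.

\emph{Iteration.} Start with $x'=0$ and some $B=B_0$. In each round compute $x''$, accept it if $\|x''-x'\|\le2B$, keep $x'$ otherwise, and halve $B$. A round takes $O(W_p(n))$ operations on any input, and the final vector $\hat x$ has norm at most $4B_0$.

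Suppose that $B_0\ge\|x\|$. Then (\ref{inv}) holds up to and including the first round with $\|w\|>\delta_2B$. From that round on the approximation moves by at most $4B$ in total. With $K_3=5/\delta_2$, after $j$ rounds we therefore have
\begin{equation}\label{rounds}
\|\hat x-x\|\le K_3\|w\|+2^{-j}B_0 .
\end{equation}

\emph{The initial bound.} The input $y=0$ arises from the signal $0$ without noise, and also from $x$ with noise $-Mx$. Applying (\ref{rounds}) to both and letting $j\to\infty$, we get $\|x\|\le K_3\|Mx\|$ for every $s$-sparse $x$.

Now take $B_0=2K_3\|y\|$, returning zero if $y=0$. If $B_0\ge\|x\|$, then (\ref{rounds}) with $j=b+O(1)$ proves the theorem. Otherwise $\|x\|\le K_3(\|y\|+\|w\|)\le\|x\|/2+K_3\|w\|$, and so $\|\hat x-x\|\le5\|x\|\le10K_3\|w\|$. \qed
\end{proof}

It remains to allow errors of arbitrary size in the measurements. We treat the signal and the errors as one sparse vector, and assign to the errors a well-conditioned set of columns of $M$.

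\medskip
\noindent\textit{Proof of Theorem~\ref{main}.}
Put $r=2(t+l)+\lfloor\eps(n+l)\rfloor$ and $n'=n+r$, so that $n+l\le n'\le4(n+l)$. Take $M$ from Theorem~\ref{sparse} for length $n'$, sparsity $t+l$ and parameter $\eps/10$. For large $n$ its rank $r_0$ is at most $r-\eps(n+l)/2$.

We use the dual set sparsification lemma of \cite{BDM}, an extension of \cite{BSS}, with the standard basis as the second set. It states the following. If $v_1,\dots,v_{n'}\in\R^{r_0}$ satisfy $\sum v_iv_i^T=I$ and $r_0<r\le n'$, then a deterministic polynomial algorithm finds weights $\omega_i$, at most $r$ of them nonzero, with
\[
0\le\omega_i\le\bigl(1+\sqrt{n'/r}\bigr)^2,\qquad\sum\omega_iv_iv_i^T\succeq\bigl(1-\sqrt{r_0/r}\bigr)^2I .
\]
Apply it to the columns of a matrix whose rows form an orthonormal basis of the row space of $M$. Extend the support of the weights to a set $R$ of size $r$. Let $M_R$ be the submatrix of the columns in $R$, and $M_{\bar R}$ that of the other $n$ columns. Since
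\[
\frac{\sqrt r-\sqrt{r_0}}{\sqrt r+\sqrt{n'}}\ge\frac{r-r_0}{4n'}\ge c:=\frac{\eps}{32},
\]
we have $M_RM_R^T\succeq c^2MM^T$. Define
\[
H=c\,M_R^{+}M_{\bar R},
\]
where $M_R^+$ is the Moore--Penrose inverse. The matrix inequality shows that $\|H\|_{2\to2}\le1$. It also shows that $M_R$ and $M$ have the same range, so $M_RH=cM_{\bar R}$.

Given $y=Hx+e$, the decoder computes
\[
M_Ry=M_{\bar R}(cx)+M_Re
\]
in $O(W_p(n'))$ operations. This is the image under $M$ of the vector $(cx,e)$, which is within $\sigma_t(x)_p+\sigma_l(e)_p$ of a $(t+l)$-sparse vector. Moreover $\|M_Ry\|_p\le\|y\|_p$. Apply Theorem~\ref{sparse} with $b+\lceil\log_2(1/c)\rceil$ bits, and divide the coordinates outside $R$ by $c$. This gives (\ref{guarantee}). \qed

\section{Discussion -- Earlier Work and Limitations}

Each of the standard approaches gives up one of our requirements. Reed--Solomon matrices meet the Singleton bound but are unstable. Gaussian matrices with $2t+\eps n$ rows have extension constant bounded away from zero \cite{Wang}, but no efficient decoder for all signals is known for them at that number of rows. With exactly $2t$ rows and fixed rate, their extension constant is exponentially small \cite{Shmalo}.

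Linear programming \cite{CT} and the fast expander algorithms \cite{BIR,IR} are stable and work for all signals, but use on the order of $t\log(n/t)$ rows. Theorem~\ref{sparse} keeps, at fixed rate, the low density and the speed of the expander algorithms with $2t+\eps n$ rows. Spatial coupling \cite{Krz,DJM} reaches the information-theoretic limit efficiently, for random signals with a known distribution.

In coding theory the closest result is that of Guruswami and Indyk \cite{GI}, who, building on \cite{AEL}, decode in linear time near the Singleton bound. Their construction splits each symbol into pieces sent to different local codes, so its symbols are vectors over the base field. Over $\R$ this corresponds to block sparsity. In (\ref{model}) the support consists of individual real coordinates, and this is why we use a code with a multiplicative structure.

Several ingredients are classical. Codes from curves of large genus near the Singleton bound are those of Goppa and of Tsfasman, Vl\u{a}du\c{t} and Zink \cite{TVZ}. The key equation is that of Welch and Berlekamp, in the form of error-locating pairs \cite{Pel}. Using all approximate locators at once is in the spirit of the MUSIC method \cite{Schmidt}. The transfer of a spectral gap from a graph to a surface goes back to Buser \cite{Buser} and Brooks \cite{Brooks}, and solving the gluing equations by a series is standard for such surfaces \cite{Yamada}. In Lemma~\ref{clean}, the case $p=1$ is sparse matching pursuit \cite{BIR}. The case $p=2$ combines real Tanner codes \cite{GLR,GLW} with Z\'emor's decoding order \cite{Zemor}. The column selection in the last proof is used in the same way in \cite{AB}. The step that makes linear time possible is the local solution of the key equation in Lemma~\ref{local}, which rests on Lemma~\ref{remez}.

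The results have four limitations. First, the constants are enormous and we have not tried to estimate them, so the algorithm is not practical as it stands. Second, the time is linear for each bit of accuracy relative to $\|y\|_p$. Very large errors therefore cost more rounds, and exact recovery in $O(n)$ operations is not claimed. Third, for $t\ge1$ every column of a $(t,l)$-CS matrix has more than $2l$ nonzero entries. The matrix $H$ of Theorem~\ref{main} is in general dense, and we claim fast recovery but not fast multiplication by $H$. Fourth, a Euclidean extension constant independent of $n$ is obtained only by the randomized construction. For the deterministic one, Proposition~\ref{prop} gives $\lambda_{2t}\ge1/(K\sqrt r)$.

\section{Conclusion}

At fixed rate, the Singleton bound for doubly sparse compressed sensing can be approached with bounded noise amplification and a fast decoder for all signals and errors. The time per bit of accuracy is linear in the $\ell_1$ norm and nearly linear in the Euclidean norm. Our method does not decide whether the Euclidean statement holds with a deterministic construction and linear time. Nor does it decide whether $O(t)$ rows, polynomial noise amplification and polynomial time can be achieved together when $t$ is much smaller than $n$.

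\end{document}
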